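\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\subset}{\subseteq}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\A{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Super-resolution of complex measures with unknown support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the recovery of a complex measure on $\T^d$ from noisy Fourier coefficients in $M\Omega$, where $\Omega$ is a symmetric convex body. The measure need not be discrete, separated or positive. For every closed set $E$ and every $x_0\in E$, we determine, up to its boundary, the set of frequencies that can be recovered near $x_0$ for all measures supported in $E$, in the limit where $M\to\infty$ and then the noise level $\epsilon$ tends to zero. The cutoff is an obstruction only along lines tangent to $E$ at $x_0$. One method, which knows nothing about $E$, attains this limit. No method does better, even if it is given $E$ and the measure is positive. Our method is built from a finite second-order cone program, namely total variation minimization with envelope constraints computed from the data. If the unknown support is porous in the directions of extrapolation and a tuning parameter is small enough, this program has smoothed error at most $\epsilon^\theta$ for all small $\epsilon\geq e^{-M}$, with $\theta>0$ independent of $M$.
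\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview and Contributions}

An instrument with a frequency cutoff records only part of the spectrum of an object. Super-resolution asks how much of the rest is forced by the structure of the object, and how to compute it. The convex theory of Cand\`es and Fernandez-Granda \cite{CFG14,CFG13} answers this for point masses that are farther apart than the resolution of the instrument. For that model, Li \cite{Li17} bounded the smoothed error in $L^\infty$ in terms of the noise level and the target resolution. He also pointed to the problem for non-discrete measures, which he had begun to study with Benedetto \cite{BL20}.

Many objects are of the latter kind. A filament under coherent illumination, a rough scatterer, and the derivative of a piecewise constant image are measures with infinitely many degrees of freedom. Their phases may vary at scales below the resolution of the instrument, and their supports are not known in advance. For such objects there are two questions. Which unobserved frequencies do the data determine stably? Can they be computed by convex optimization?

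We answer both questions for an arbitrary closed support, in the regime of large cutoff and small noise. Theorem \ref{thm1} says that a frequency can be recovered near a point if its component along every line tangent to the support lies strictly within the observed range, and that it cannot be recovered if one such component exceeds that range. Neither positivity nor knowledge of the support enlarges this set of frequencies. Theorem \ref{thm2} gives the underlying convex program, together with an error estimate that is uniform in the cutoff. The usual total variation methods do not have this property.

\subsection{Background}

Let $M(\T^d)$ be the space of complex Radon measures on $\T^d=\R^d/\Z^d$, with total variation norm $\|\cdot\|$. Fix a convex body $\Omega\subset\R^d$ with $\Omega=-\Omega$, such as a ball or a cube. For a bounded set $B\subset\R^d$, let $C(\T^d;B)$ be the space of trigonometric polynomials with frequencies in $B\cap\Z^d$. For an integer $M\geq1$, let $P_M$ be the Fourier projection onto $C(\T^d;M\Omega)$. We observe
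\begin{equation}\label{model}
y=P_M(\mu_0+\eta),\qquad \|\mu_0\|\leq1,\qquad \|\eta\|\leq\epsilon.
\end{equation}
This includes the models $\|P_M\eta\|_{L^1}\leq\epsilon$ of \cite{CFG13} and $\|P_M\eta\|_{L^2}\leq\epsilon$ of \cite{Li17}, since $\eta$ may be replaced by $P_M\eta$.

We measure errors after smoothing. For $\nu\in M(\T^d)$, let
\begin{equation}\label{norm}
\begin{split}
\|\nu\|_B
&=\sup\big\{\|K*\nu\|_{L^\infty}\colon K\in C(\T^d;B),\ \|K\|_{L^\infty}\leq1\big\}\\
&=\min\big\{\|\sigma\|\colon \hat\sigma=\hat\nu \text{ on } B\cap\Z^d\big\}.
\end{split}
\end{equation}
The second equality is the Hahn--Banach theorem. It implies
\begin{equation}\label{young}
\|K*\nu\|_{L^p}\leq\|K\|_{L^p}\|\nu\|_B,\qquad K\in C(\T^d;B),\quad 1\leq p\leq\infty.
\end{equation}

The standard recovery method is
\begin{equation}\label{SR}\tag{SR}
\inf\|\mu\|\quad\text{subject to}\quad \mu\in M(\T^d)\quad\text{and}\quad P_M\mu=y,
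\end{equation}
or one of its relaxations, in which the misfit $\|P_M\mu-y\|_{L^2}$ is constrained or penalized. Suppose $d=1$, $\Omega=[-1,1]$, $M\geq128$, and $\mu_0$ consists of atoms separated by at least $2/M$. Then $\mu_0$ is the unique solution of (\ref{SR}) when $\eta=0$ \cite[Theorem 1.2]{CFG14}. Moreover, Li's theorem \cite{Li17} shows that every $\mu$ with $\|\mu\|\leq\|\mu_0\|+2\epsilon$ and $\|P_M(\mu-\mu_0)\|_{L^2}\leq2\epsilon$ satisfies
\[
\|\mu-\mu_0\|_{N\Omega}\leq C(N/M)^2\epsilon,\qquad N\geq M.
\]

Without separation these methods fail even when $\eta=0$. Take $\mu_0=\frac12(\delta_0-\delta_{1/(4M)})$. Bernstein's inequality gives $\|\mu_0\|_{M\Omega}\leq\pi/4$, so every solution $\mu$ of (\ref{SR}) or of either relaxation has $\|\mu\|\leq\pi/4$. Since $\hat\mu_0(2M)=1$, the error at frequency $2M$ is at least $1-\pi/4$.

\subsection{Results}

We identify a nonempty closed set $E\subset\T^d$ with its periodic lift to $\R^d$. We call a unit vector $e$ \emph{tangent} to $E$ at $x_0\in E$ if there are line segments $I_j$, parallel to $e$ and shrinking to $x_0$, such that
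\[
\max_{x\in I_j}\dist(x,E)=o(\operatorname{length} I_j).
\]
The segments need not contain $x_0$. Write $h_B(e)=\max_{\xi\in B}\xi\cdot e$ for a compact set $B$, and define
\[
\Gamma(E,x_0)=\{\xi\in\R^d\colon \xi\cdot e\leq h_\Omega(e)\text{ for every $e$ tangent to $E$ at $x_0$}\}.
\]
This is a closed convex set containing $\Omega$.

A \emph{recovery method} is a family of maps $\A_{M,\epsilon}\colon C(\T^d;M\Omega)\to M(\T^d)$. For a nonzero $k\in C_c^\infty(\R^d)$, let $K_M(x)=\sum_m k(m/M)e^{2\pi im\cdot x}$. For an open set $U$ and $1\leq p\leq\infty$, the worst-case smoothed error of the method is
\[
\mathcal E(M,\epsilon)=\sup\frac{\|K_M*(\A_{M,\epsilon}(y)-\mu_0)\|_{L^p(U)}}{\|K_M\|_{L^p(\T^d)}},
\]
where the supremum is over all $\mu_0,\eta$ satisfying (\ref{model}) with $\supp\mu_0\subset E$.

\begin{theorem}\label{thm1}
\leavevmode
\begin{enumerate}[(a)]
\item There is a recovery method, depending only on $\Omega$, with the following property. For every closed $E$, every $x_0\in E$, and every $k$ supported in the interior of $\Gamma(E,x_0)$, there is a neighborhood $U$ of $x_0$ such that, for all $1\leq p\leq\infty$,
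\[
\lim_{\epsilon\to0}\ \limsup_{M\to\infty}\ \mathcal E(M,\epsilon)=0.
\]
\item Suppose $\supp k\not\subset\Gamma(E,x_0)$ and $1\leq p\leq\infty$. There is $c>0$ such that, for every recovery method, every neighborhood $U$ of $x_0$, and every $\epsilon>0$,
\[
\limsup_{M\to\infty}\ \mathcal E(M,\epsilon)\geq c.
\]
This holds even if the method depends on $E$ and the supremum is restricted to positive $\mu_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The set $\Gamma=\Gamma(E,x_0)$ is often easy to compute.
\begin{enumerate}[(a)]
\item If $E$ is a $C^1$ submanifold, then $\Gamma$ is the sum of $\Omega$ and the normal space at $x_0$. Any fixed super-resolution factor is attainable across $E$, whatever the phases and regularity of $\mu_0$, and there is no gain along $E$.
\item Let $\Omega$ be a disc. At a transversal crossing of two $C^1$ curves, $\Gamma$ is a rhombus circumscribed about $\Omega$. For the equilateral Sierpi\'nski triangle, only the directions of the sides are tangent, and $\Gamma$ is a circumscribed regular hexagon.
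\item If $E$ is finite or a product of middle-third Cantor sets, then $\Gamma=\R^d$. At an interior point of $E$, we have $\Gamma=\Omega$.
\end{enumerate}
\end{remark}

The method in Theorem \ref{thm1}(a) patches together solutions of the following program. Fix a convex body $D\supseteq\Omega$ and a number $0<\alpha<1$. The goal is to recover the frequencies in $\alpha MD$. Put $\gamma=(1-\alpha)/6$. Let $\delta$ be the largest number in $(0,1]$ with $[-\delta,\delta]^d\subset\gamma\Omega$, and let $R$ be the least integer with $D\subset[-R,R]^d$. Set $n=4RM$, and let $G\subset\T^d$ be the grid of the $n^d$ points with coordinates in $n^{-1}\Z$.

Suppose $\epsilon\geq e^{-M}$, and put $L=\frac\delta2\log(1/\epsilon)$. Let $\mathcal S(L)$ be the set of powers of two in $[\sqrt L,L]$. For $\lambda\in\mathcal S(L)$, let $N_\lambda=\lceil\delta M/\lambda\rceil\geq2$, and define a window and two filters by
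\begin{gather*}
\phi_\lambda(x)=\prod_{i=1}^d\Big(\frac{\sin\pi N_\lambda x_i}{N_\lambda\sin\pi x_i}\Big)^{2\lambda},\\
F_\lambda(x)=\frac{\phi_\lambda(x)}{n^d}\sum_{m\in(1-\gamma)M\Omega}e^{2\pi im\cdot x},
\qquad
H_\lambda(x)=\frac{\phi_\lambda(x)}{n^d}\sum_{m\in(1-4\gamma)MD}e^{2\pi im\cdot x}.
\end{gather*}
The \emph{envelope} of the data at scale $\lambda$ is
\[
a_\lambda(x)=\sum_{t\in G}\phi_\lambda(x-t)\,|(F_\lambda*y)(t)|.
\]
For a parameter $s>0$, our program is
\begin{equation}\label{SRs}\tag{SR$_s$}
\begin{gathered}
\inf\|\mu\|\quad\text{subject to}\quad \supp\mu\subset G,\quad P_M\mu=y,\quad\text{and}\\
\sum_{x\in G}\big(|(H_\lambda*\mu)(x)|-e^{s\lambda}a_\lambda(x)\big)_+\leq e^{-s^2\lambda}
\quad\text{for all }\lambda\in\mathcal S(L).
\end{gathered}
\end{equation}
The new constraints say that the high resolution image must be nearly dark wherever the low resolution image is very dark. Since $a_\lambda$ is computed beforehand, (\ref{SRs}) is a second-order cone program with $O(M^d\log\log(1/\epsilon))$ variables and constraints.

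Let $0<\rho\leq1/2$. We say $E$ is \emph{$\rho$-porous in direction $e$} if every segment parallel to $e$, of length $l\leq1$, contains a point at distance at least $\rho l$ from $E$. We say $E$ is \emph{$(\Omega,D,\rho)$-admissible} if it is $\rho$-porous in every direction $e$ with $h_D(e)>h_\Omega(e)$. Nothing is required in the other directions.

\begin{theorem}\label{thm2}
Given $\Omega,D,\alpha,\rho$, there is $s_0>0$ such that for each $0<s\leq s_0$ there are $\theta,\epsilon_0\in(0,1/2]$ with the following property. Suppose $e^{-M}\leq\epsilon\leq\epsilon_0$, the data satisfy (\ref{model}), and $\mu_0$ is a complex measure supported in some $(\Omega,D,\rho)$-admissible set. Then (\ref{SRs}) has a solution, and every solution $\mu$ satisfies $\|\mu\|\leq2\cdot3^d$ and
\[
\|\mu-\mu_0\|_{\alpha MD}\leq\epsilon^\theta.
\]
In particular, $\|K*(\mu-\mu_0)\|_{L^p}\leq\epsilon^\theta\|K\|_{L^p}$ for all $K\in C(\T^d;\alpha MD)$ and $1\leq p\leq\infty$.
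\end{theorem}

When the support is porous in all directions, the program can be repeated to double the cutoff at each step.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}[(a)]
\item Given $\Omega$ and $\rho$, there are $\kappa,\epsilon_0>0$ such that the following holds. Suppose the data satisfy (\ref{model}) with $\epsilon\geq e^{-M}$, and $\mu_0$ is supported in an unknown set that is $\rho$-porous in every direction. Let $N=2^jM$ with $j\geq1$. Then $j$ programs of the form (\ref{SRs}) produce a measure $\mu$ with
\[
\|\mu-\mu_0\|_{N\Omega}\leq\epsilon^{(M/N)^\kappa},
\]
provided that the right side is at most $\epsilon_0$.
\item Let $\Omega=[-1,1]$, $e^{-M}\leq\epsilon\leq e^{-1}$, and let $N\geq400M(\log\frac1\epsilon)^{0.59}$ be an integer. For every recovery method there are a positive $\mu_0$ on the middle-third Cantor set and $\eta$, satisfying (\ref{model}), such that $\|\A_{M,\epsilon}(y)-\mu_0\|_{N\Omega}\geq1/2$.
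\end{enumerate}
\end{corollary}

Thus the attainable super-resolution factor on porous sets is at least a power of $\log(1/\epsilon)$, and in general it is at most such a power. With exact data one may take $\epsilon=e^{-M}$, and the error in (a) tends to zero whenever $N=o(M^{1+1/\kappa})$.

\begin{remark}
The values of $\theta$ and $\epsilon_0$ given by our proof are very small, and we make no claim about practical noise levels. For separated atoms, the linear rate of \cite{Li17} is much better. Theorem \ref{thm1} gives no rate, and it does not cover kernels whose spectrum lies in $\Gamma(E,x_0)$ and touches its boundary.
\end{remark}

\subsection{Related work}

\begin{enumerate}[(a)]
\item Stability below the separation threshold has been studied for clustered point sources, for example by Donoho \cite{Do92}, Morgenshtern and Cand\`es \cite{MC16}, and Batenkov, Goldman and Yomdin \cite{BGY21}. These results limit the number of atoms in a resolution cell, and the convex method of \cite{MC16} requires positivity. Our hypotheses allow uncountably many points in a cell, with arbitrary phases.

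\item For non-discrete objects, Benedetto and Li \cite{BL20} describe the solutions of (\ref{SR}). Ongie and Jacob \cite{OJ16} and Holler and Wirth \cite{HW22} recover piecewise constant images whose edges are, respectively, zero sets of trigonometric polynomials and separated horizontal and vertical lines. Catala, Hockmann, Kunis and Wageringel \cite{CHKW22} approximate general measures at the scale $1/M$ and identify algebraic supports. These works do not identify the recoverable frequencies for a general support.

\item Porosity in every direction is Cohen's \emph{porosity on lines} \cite{Co23}. Quantitative unique continuation for functions with spectrum in a given porous set underlies the fractal uncertainty principles of Bourgain and Dyatlov \cite{BD18}, Han and Schlag \cite{HS20}, and Cohen \cite{Co23}. The recent proof in \cite{FUP26} proceeds by slicing along lines. For a known support that is porous in every direction, our inequality (\ref{holder}) is an estimate of this type. The contributions here are the exact region $\Gamma$ for arbitrary sets, and a convex program that reaches it with neither positivity nor knowledge of the support.

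\item Two ideas in the proof are borrowed. Proposition \ref{prop3} is a quantitative variant of the maximum principle arguments for Gaussian transforms in analytic microlocal analysis \cite{Sj82}, and Proposition \ref{prop4} deforms convex sets as in the global Holmgren theorem \cite[Section 8.6]{Ho90}. Using the size of a preliminary image to guide an extrapolation goes back at least to Papoulis and Chamzas \cite{PC79}, and it is the principle of reweighted methods \cite{GR97,CWB08}.
\end{enumerate}

\section{Proofs}

\subsection{Notation}

Let $B(\xi,r)$ be the closed Euclidean ball, and for $x\in\T^d$ let $|x|$ be the distance to the origin. We write $X\lesssim Y$ if $X\leq CY$, where $C$ may depend on fixed parameters such as $d,\Omega,D,\alpha,\rho$, but not on $M,\lambda,\epsilon,E$ or the measures. For $u>0$, let
\[
Z_\lambda(u)=\{x\in\T^d\colon\dist(x,E)\geq u\lambda/M\}.
\]

For $\lambda\geq1$ and $\xi\in\R^d$, define
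\[
g_\xi(x)=\sum_{m\in\Z^d}e^{-\pi\lambda|m/M-\xi|^2}e^{2\pi im\cdot x}.
\]
This is the periodization of $(M/\sqrt\lambda)^de^{-\pi M^2|x|^2/\lambda}e^{2\pi iM\xi\cdot x}$, so $\|g_\xi\|_{L^1}\leq1$. Given $\nu\in M(\T^d)$, $q\in\R^d$ and a unit vector $e$, the function
\[
f_x(\zeta)=\sum_{m\in\Z^d}\hat\nu(m)\exp\big(2\pi im\cdot x-\pi\lambda|m/M-q|^2+2\pi\lambda\zeta\,(m/M-q)\cdot e\big)
\]
is entire in $\zeta$. Completing the square gives
\begin{equation}\label{hol}
|f_x(u+iv)|=e^{\pi\lambda u^2}\,\big|(g_{q+ue}*\nu)(x+\tfrac\lambda Mve)\big|,\qquad u,v\in\R.
\end{equation}

\subsection{Preliminary results}

The first proposition collects the properties of the filters in (\ref{SRs}).

\begin{proposition}\label{prop1}
Let $\lambda\in\mathcal S(L)$ with $\lambda\geq2d$.
\begin{enumerate}[(a)]
\item For all $t\in\T^d$ and $u\geq0$,
\[
\sum_{x\in G,\ |x-t|\geq u\lambda/M}\phi_\lambda(x-t)\lesssim\lambda^d(1+\delta^2u^2)^{-\lambda/2}.
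\]
\item The frequencies of $\phi_\lambda$, $F_\lambda$, $H_\lambda$ lie in $\gamma M\Omega$, $M\Omega$, $MD$, respectively. Also $|F_\lambda|\leq\phi_\lambda$ and $|H_\lambda|\leq\phi_\lambda$.
\item For $\nu\in M(\T^d)$, the measures $\sum_{x\in G}(F_\lambda*\nu)(x)\delta_x$ and $\sum_{x\in G}(H_\lambda*\nu)(x)\delta_x$ have the same Fourier coefficients as $\nu$ on $(1-2\gamma)M\Omega$ and on $(1-5\gamma)MD$, respectively.
\end{enumerate}
\end{proposition}

\begin{proof}
For $N\geq2$ and $|t|\leq1/2$, we have
\[
\Big(\frac{\sin\pi Nt}{N\sin\pi t}\Big)^2\leq\frac1{1+N^2t^2}.
\]
If $3N^2t^2\geq1$, this follows from $|\sin\pi t|\geq2|t|$. Otherwise, the product formula for the sine bounds the quotient by $(1-N^2t^2)/(1-t^2)\leq1-\frac34N^2t^2$, which suffices. Hence
\[
\phi_\lambda(x)\leq\big(1+(\delta M|x|/\lambda)^2\big)^{-\lambda}.
\]
The same expression with exponent $-d$ has sum $\lesssim\lambda^d$ over any translate of $G$, and $\lambda-d\geq\lambda/2$. This proves (a).

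The degree of $\phi_\lambda$ in each variable is $\lambda(N_\lambda-1)\leq\delta M$, and $MD$ contains at most $(2RM+1)^d\leq n^d$ lattice points. This proves (b).

Distinct lattice points of $MD$ are not congruent modulo $n$. So for $m\in MD$, the $m$-th coefficient of the first measure in (c) is $n^d\hat F_\lambda(m)\hat\nu(m)$. If $m\in(1-2\gamma)M\Omega$, then $n^d\hat F_\lambda(m)=\sum_{m'}\hat\phi_\lambda(m')=\phi_\lambda(0)=1$. The argument for $H_\lambda$ is the same.
\end{proof}

The next proposition compares the seminorms (\ref{norm}) with Gaussian averages.

\begin{proposition}\label{prop2}
Let $B\subset D$ be compact and convex, $0\leq u\leq1$, $\lambda\geq1$, and $\nu\in M(\T^d)$.
\begin{enumerate}[(a)]
\item If $B(\xi,u)\subset B$, then
$\|g_\xi*\nu\|_{L^1}\lesssim\lambda^{d+1}\big(\|\nu\|_{MB}+e^{-\pi\lambda u^2}\|\nu\|\big)$.
\item We have
$\|\nu\|_{MB}\lesssim\lambda^{d/2}\big(\sup_{\dist(\xi,B)\leq u}\|g_\xi*\nu\|_{L^1}+e^{-\pi\lambda u^2}\|\nu\|\big)$.
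\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $u\leq2/\lambda$, use $\|g_\xi*\nu\|_{L^1}\leq\|\nu\|$. Otherwise, choose a smooth $\chi$ supported in $B(\xi,u)$ and equal to $1$ on $B(\xi,u-1/\lambda)$, whose derivatives of order $j\leq d+1$ are $O(\lambda^j)$. Put $h(z)=(1-\chi(z))e^{-\pi\lambda|z-\xi|^2}$. On the support of $h$,
\[
\lambda|z-\xi|^2\geq|z-\xi|^2+\lambda u^2-3.
\]
So all derivatives of $h$ of order at most $d+1$ have $L^1$ norm $\lesssim\lambda^{d+1}e^{-\pi\lambda u^2}$. The same bound then holds for the $L^1$ norm of the inverse Fourier transform of $h$. By Poisson summation, it holds for $\|g\|_{L^1(\T^d)}$, where $\hat g(m)=h(m/M)$. Since $g_\xi-g\in C(\T^d;MB)$, the claim follows from (\ref{young}).

(b) Let $K\in C(\T^d;MB)$ with $\|K\|_{L^\infty}\leq1$. For $\xi\notin B$, write $\xi=q+te$, where $q$ is the nearest point of $B$ and $t=\dist(\xi,B)$. Form $f_x$ with $K$ in place of $\nu$. Since $(m/M-q)\cdot e\leq0$ for $m\in MB$, this finite sum is bounded in the right half-plane. By (\ref{hol}) its modulus is at most $1$ on the imaginary axis, and so it is at most $1$ in the half-plane. Evaluating at $t$ gives $\|g_\xi*K\|_{L^\infty}\leq e^{-\pi\lambda t^2}$. Comparing Fourier coefficients shows that
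\[
K*\nu=\lambda^{d/2}\int_{\R^d}K*g_\xi*\nu\ d\xi.
\]
Where $\dist(\xi,B)\leq u$, bound the integrand by $\|g_\xi*\nu\|_{L^1}$. Elsewhere, bound it by $e^{-\pi(\lambda-1)u^2}e^{-\pi\dist(\xi,B)^2}\|\nu\|$.
\end{proof}

We now show that smallness of the spectrum propagates across the boundary of a ball, in a direction in which $E$ is porous. Moving a distance $\tau$ beyond the ball costs an amount of order $\tau^2$ in the exponent, while the holes of $E$ gain an amount of order $\tau$. It is essential later that the measure need only be small in the holes, at an arbitrarily slow exponential rate.

\begin{proposition}\label{prop3}
Let $0<r\leq1/2$ and $b>0$, and put $\rho'=\rho r/4$. There is $\tau=\tau(r,\rho,b)\in(0,r/3]$ with the following property. Suppose $E$ is $\rho$-porous in direction $e$, the ball $B=B(q-re,r)$ lies in $D$, $1\leq\lambda\leq M$, and
\[
\|\nu\|\leq\lambda^{d+1},\qquad |\nu|(Z_\lambda(\rho'))\leq e^{-b\lambda},\qquad \|\nu\|_{MB}\leq e^{-\lambda}.
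\]
Then $\|g_{q+ue}*\nu\|_{L^1}\lesssim\lambda^{2d+2}e^{-\pi\lambda\tau^2}$ for $|u|\leq\tau/2$.
\end{proposition}

\begin{proof}
Put $b'=\min(b,\rho'^2)$, $\tau=\min(r/3,b'\rho/64)$, $\ell=\lambda/M$, and $Z=Z_\lambda(2\rho')$. The integral of $|g_\xi|$ over $|x|\geq\rho'\ell$ is at most $2^{d/2}e^{-\pi\lambda\rho'^2/2}$. Splitting $\nu$ into its parts on and off $Z_\lambda(\rho')$, we obtain
\begin{equation}\label{dark}
\int_Z|g_\xi*\nu|\ dx\lesssim\lambda^{d+1}e^{-b'\lambda},\qquad\xi\in\R^d.
\end{equation}

Let $V=\{\zeta\colon|\zeta-\tau|<r,\ \operatorname{Re}\zeta<\tau\}$, and let $\omega$ be the harmonic measure of this half-disc at $u$. Put $t=(\tau-u)/r$, so that $\tau\leq t\leq1/2$. By reflection, the density of $\omega$ with respect to $dv$ at the point $\tau+irv$ of the diameter is
\[
\frac1\pi\Big(\frac t{v^2+t^2}-\frac t{1+v^2t^2}\Big)
=\frac t\pi\,\frac{(1-v^2)(1-t^2)}{(v^2+t^2)(1+v^2t^2)}.
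\]
This is at least $\tau/10$ for $|v|\leq3/4$. For $x\in\T^d$, let
\[
J_x=\{\tau+irv\colon|v|<1,\ x+\ell rve\in Z\}.
\]
By porosity, there is $|v_0|\leq1/2$ with $\dist(x+\ell rv_0e,E)\geq\rho r\ell$. Every $v$ with $|v-v_0|\leq\rho/2$ then gives a point of $J_x$. Hence $\omega(J_x)\geq\rho\tau/10$, and $b'\omega(J_x)\geq2\pi\tau^2$.

Since $\log|f_x|$ is subharmonic, Jensen's inequality gives
\begin{equation}\label{jensen}
|f_x(u)|\leq\exp\int_{\partial V}\log|f_x|\ d\omega
\leq e^{-2\pi\lambda\tau^2}\int_{\partial V}|f_x(\zeta)|\,e^{b'\lambda\mathbf 1_{J_x}(\zeta)}\ d\omega(\zeta).
\end{equation}
We claim that for each fixed $\zeta\in\partial V$,
\begin{equation}\label{bdry}
\int_{\T^d}|f_x(\zeta)|\,e^{b'\lambda\mathbf 1_{J_x}(\zeta)}\ dx\lesssim\lambda^{2d+2}e^{\pi\lambda\tau^2}.
\end{equation}
Let $w=\operatorname{Re}\zeta\in[-r,\tau]$. If $w\leq0$, then $\zeta\notin J_x$ and $B(q+we,|w|)\subset B$. In this case (\ref{bdry}) follows from (\ref{hol}) and Proposition \ref{prop2}(a), because $\pi w^2\leq1$. If $w>0$, then (\ref{hol}) bounds the integral by
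\[
e^{\pi\lambda\tau^2}\Big(\|\nu\|+e^{b'\lambda}\int_Z|g_{q+we}*\nu|\ dx\Big),
\]
and we apply (\ref{dark}). Finally, integrate (\ref{jensen}) in $x$. Since $\omega$ does not depend on $x$, and $|(g_{q+ue}*\nu)(x)|\leq|f_x(u)|$, the proposition follows from (\ref{bdry}).
\end{proof}

Repeating this step carries smallness from $\Omega$ to $\alpha D$.

\begin{proposition}\label{prop4}
Given $\Omega,D,\alpha,\rho$, there is $\rho'\in(0,1)$ such that for every $b>0$ there are $\theta,L_0>0$ with the following property. Let $E$ be $(\Omega,D,\rho)$-admissible, let $L$ be any number in $[L_0,M]$, and suppose $\|\nu\|_{M\Omega}\leq e^{-L}$. Suppose also that for each $\lambda\in\mathcal S(L)$ there is a measure $\nu_\lambda$ with
\begin{equation}\label{holes}
\hat\nu_\lambda=\hat\nu\text{ on }MD,\qquad\|\nu_\lambda\|\leq\lambda^{d+1},\qquad|\nu_\lambda|(Z_\lambda(\rho'))\leq e^{-b\lambda}.
\end{equation}
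Then $\|\nu\|_{\alpha MD}\leq e^{-\theta L}$.

In particular, with the constants for $b=1$, every $\sigma\in M(\T^d)$ supported in $E$ satisfies
\begin{equation}\label{holder}
\|\sigma\|_{\alpha MD}\leq e^L\|\sigma\|_{M\Omega}+e^{-\theta L}\|\sigma\|,\qquad L_0\leq L\leq M.
\end{equation}
\end{proposition}

\begin{proof}
Put $\beta=(1+\alpha)/2$, and choose $0<r\leq1/2$ with $B(0,2r)\subset(1-\beta)\Omega$. Let $\rho'$ and $\tau$ be as in Proposition \ref{prop3}. For $0\leq t\leq1$, define the convex bodies
\[
C_t=(1-t)\beta\Omega+t\alpha D,\qquad\Omega_t=C_t+B(0,r).
\]
Then $\Omega_0\subset\Omega$, $\alpha D\subset\Omega_1$, and $\Omega_t\subset D$. The function $t\mapsto h_{\Omega_t}(e)$ is affine with slope
\[
v(e)=\alpha h_D(e)-\beta h_\Omega(e)\leq\diam D.
\]
If $h_D(e)=h_\Omega(e)$, then $v(e)=-(1-\beta)h_\Omega(e)\leq-2r$. Hence $E$ is $\rho$-porous in every direction with $v(e)>-2r$. Choose an integer $J$ with $(r+\diam D)/J\leq\tau/2$, and put $u_0=r/(2J)$.

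We claim that, for $t\leq1-1/J$ and all sufficiently large $\lambda\in\mathcal S(L)$,
\begin{equation}\label{step}
\|\nu\|_{M\Omega_t}\leq e^{-\lambda}\quad\Longrightarrow\quad\|\nu\|_{M\Omega_{t+1/J}}\leq e^{-u_0^2\lambda}.
\end{equation}
Neither seminorm changes if $\nu$ is replaced by $\nu_\lambda$. By Proposition \ref{prop2}(b), it is enough to show that
\begin{equation}\label{goal}
\|g_\xi*\nu_\lambda\|_{L^1}\lesssim\lambda^{2d+2}e^{-\pi\lambda u_0^2}\qquad\text{when }\dist(\xi,\Omega_{t+1/J})\leq u_0.
\end{equation}
If $\dist(\xi,C_t)\leq r-u_0$, then $B(\xi,u_0)\subset\Omega_t$, and Proposition \ref{prop2}(a) gives (\ref{goal}). Otherwise write $\xi=z+(r+u)e$, where $z$ is the nearest point of $C_t$, $e$ is a unit vector, and $u>-u_0$. Since $z\cdot e=h_{C_t}(e)$,
\[
-u_0<u=\xi\cdot e-h_{\Omega_t}(e)\leq v(e)/J+u_0.
\]
It follows that $v(e)>-r$ and $|u|\leq\tau/2$. As $B(z,r)\subset\Omega_t$ and $u_0\leq\tau$, Proposition \ref{prop3} with $q=z+re$ gives (\ref{goal}). This proves (\ref{step}).

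Let $\lambda_0$ be the largest power of two not exceeding $L$, and let $\lambda_{j+1}$ be the largest power of two not exceeding $u_0^2\lambda_j$. Then $\lambda_J\geq\theta L$, where $\theta=\frac12(u_0^2/2)^J$. If $L_0$ is large enough, all of $\lambda_0,\dots,\lambda_J$ belong to $\mathcal S(L)$ and are large enough for (\ref{step}). By induction, $\|\nu\|_{M\Omega_{j/J}}\leq e^{-\lambda_j}$ for $j\leq J$. The case $j=J$ is the first assertion.

For (\ref{holder}), normalize $\|\sigma\|=1$. If $\|\sigma\|_{M\Omega}>e^{-L}$, the right side exceeds $1$. Otherwise apply the first assertion with $\nu=\nu_\lambda=\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

We use Proposition \ref{prop4} twice. A dark region of the data may contain a large part of $\mu_0$, hidden by cancellation. The first use shows that such a region remains nearly dark at the target resolution, so the constraints can be met. The second use shows that the constraints determine the missing frequencies.

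Let $E$ be an admissible set containing the support of $\mu_0$. Admissibility is unchanged when $\Omega$ and $D$ are dilated by the same factor. Every $\lambda\in\mathcal S(L)$ satisfies $\lambda\leq M$ and $\epsilon\leq e^{-\lambda}$. Since $\lambda\geq\sqrt L$, we can make all these $\lambda$ as large as needed, once $s$ is fixed, by decreasing $\epsilon_0$.

\smallskip
\noindent\emph{Feasibility.} Apply (\ref{holder}) to the bodies $(1-3\gamma)\Omega$ and $(1-3\gamma)D$, with $(1-4\gamma)/(1-3\gamma)$ in place of $\alpha$, and call the exponent $\theta_1$. It does not depend on $s$. Assume $s\leq\min(1/4,\theta_1/2)$.

Fix $\lambda\in\mathcal S(L)$ and $x\in G$, and write $w_x(t)=\phi_\lambda(x-t)$. The measure $w_x\mu_0$ is supported in $E$. By the definition of $H_\lambda$ and by (\ref{holder}) with $s\lambda$ in place of $L$,
\begin{equation}\label{f1}
\begin{split}
|(H_\lambda*\mu_0)(x)|&\leq\|w_x\mu_0\|_{(1-4\gamma)MD}\\
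&\leq e^{s\lambda}\|w_x\mu_0\|_{(1-3\gamma)M\Omega}+e^{-\theta_1s\lambda}\|w_x\mu_0\|.
\end{split}
\end{equation}
Let $\sigma=\sum_{t\in G}(F_\lambda*y)(t)\delta_t$. By Proposition \ref{prop1}, $\sigma$ and $\mu_0+\eta$ have the same Fourier coefficients on $(1-2\gamma)M\Omega$. Therefore $w_x\sigma$ and $w_x(\mu_0+\eta)$ have the same coefficients on $(1-3\gamma)M\Omega$. Since $\|w_x\sigma\|=a_\lambda(x)$,
\begin{equation}\label{f2}
\|w_x\mu_0\|_{(1-3\gamma)M\Omega}\leq a_\lambda(x)+\|w_x\eta\|.
\end{equation}
Also $|(H_\lambda*\eta)(x)|\leq\|w_x\eta\|$. We combine this with (\ref{f1}) and (\ref{f2}), and sum over $x$ using Proposition \ref{prop1}(a) with $u=0$. The result is
\begin{align*}
\sum_{x\in G}\big(|(H_\lambda*(\mu_0+\eta))(x)|-e^{s\lambda}a_\lambda(x)\big)_+
&\lesssim\lambda^d\big(e^{s\lambda}\epsilon+e^{-\theta_1s\lambda}\big)\\
&\lesssim\lambda^de^{-2s^2\lambda}.
\end{align*}
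For large $\lambda$, the left side is thus at most $e^{-s^2\lambda}$. So $\mu_0+\eta$ satisfies all constraints of (\ref{SRs}) other than the support constraint, and these involve only Fourier coefficients in $MD$.

Let $W$ be the tensor product de la Vall\'ee Poussin kernel whose coefficients equal $1$ on $[-RM,RM]^d$ and vanish outside $(-2RM,2RM)^d$. The measure
\[
\mu_*=n^{-d}\sum_{x\in G}(W*(\mu_0+\eta))(x)\,\delta_x
\]
has the same coefficients as $\mu_0+\eta$ on $MD$, so it is feasible. Each factor of $W$ is twice one Fej\'er kernel minus another, and these have average $1$ on any translate of the one-dimensional grid. Hence $\|\mu_*\|\leq3^d(1+\epsilon)$. By compactness a solution $\mu$ exists, and every solution has $\|\mu\|\leq2\cdot3^d$.

\smallskip
\noindent\emph{Error estimate.} Let $\nu=\mu-\mu_0$. Then $\|\nu\|_{M\Omega}\leq\|\eta\|\leq e^{-L}$. We apply Proposition \ref{prop4} to the bodies $(1-5\gamma)\Omega$ and $(1-5\gamma)D$, with $(1-6\gamma)/(1-5\gamma)$ in place of $\alpha$. Let $\rho'$ be the resulting constant, and set
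\[
c=\tfrac12\log(1+\delta^2\rho'^2/4),\qquad s_0=\min(1/4,\ \theta_1/2,\ c/2).
\]
Define $\nu_\lambda=\sum_{x\in G}(H_\lambda*\nu)(x)\delta_x$. By Proposition \ref{prop1}, $\hat\nu_\lambda=\hat\nu$ on $(1-5\gamma)MD$ and $\|\nu_\lambda\|\lesssim\lambda^d$. This gives the first two conditions of (\ref{holes}) for large $\lambda$.

For the third, let $Z=G\cap Z_\lambda(\rho')$. We have
\[
a_\lambda(x)\leq\int\sum_{t\in G}\phi_\lambda(x-t)\phi_\lambda(t-z)\ d(|\mu_0|+|\eta|)(z).
\]
If $x\in Z$ and $z\in E$, then at least one of $|x-t|$ and $|t-z|$ is at least $\rho'\lambda/(2M)$. Proposition \ref{prop1}(a) therefore gives
\[
\sum_{x\in Z}a_\lambda(x)\lesssim\lambda^{2d}(e^{-c\lambda}+\epsilon)\lesssim\lambda^{2d}e^{-c\lambda},
\qquad
\sum_{x\in Z}|(H_\lambda*\mu_0)(x)|\lesssim\lambda^de^{-c\lambda}.
\]
Since $\mu$ is feasible and $s\leq c/2$, for large $\lambda$ we obtain
\[
|\nu_\lambda|(Z_\lambda(\rho'))\leq e^{-s^2\lambda}+e^{s\lambda}\sum_{x\in Z}a_\lambda(x)+\sum_{x\in Z}|(H_\lambda*\mu_0)(x)|\leq e^{-s^2\lambda/2}.
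\]
So (\ref{holes}) holds with $b=s^2/2$. As $1-6\gamma=\alpha$, Proposition \ref{prop4} gives $\theta_2>0$ such that
\[
\|\mu-\mu_0\|_{\alpha MD}\leq e^{-\theta_2L}=\epsilon^{\theta_2\delta/2}.
\]
Take $\theta=\min(1,\theta_2\delta)/2$. The last assertion of the theorem follows from (\ref{young}). \qed

\subsection{Proof of Theorem \ref{thm1}}

By Poisson summation, $K_M$ is the periodization of $M^d\check k(Mx)$, where the Schwartz function $\check k$ is the inverse Fourier transform of $k$. Hence
\begin{equation}\label{asym}
M^{-d(1-1/p)}\|K_M\|_{L^p}\to\|\check k\|_{L^p(\R^d)}\qquad\text{as }M\to\infty.
\end{equation}

\smallskip
\noindent\emph{Construction of the method.} Fix an integer $j\geq2$, and put $\alpha=1-1/j$. Choose a finite smooth partition of unity $\{\psi_i\}$ on $\T^d$. Choose smooth functions $\tilde\psi_i$, equal to $1$ on $\supp\psi_i$, whose supports have diameter at most $1/j$. Choose finitely many $\chi_l\in C_c^\infty(\R^d)$, with supports $Q_l$ of diameter at most $1/j$, such that $\sum_l\chi_l=1$ on $B(0,j)$. Let $X_l$ be the polynomial with coefficients $\chi_l(m/M)$, so that $\|X_l\|_{L^1}\leq\|\check\chi_l\|_{L^1(\R^d)}$.

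Let $D_l$ be the convex hull of $\alpha\Omega\cup\alpha^{-1}Q_l$. Apply Theorem \ref{thm2} with parameters $\alpha\Omega,D_l,\alpha,1/j$ and with $s=s_0$, and call the exponent $\theta_l$. Choose $\epsilon_j>0$ so that $2\epsilon_j$ is below each of the thresholds $\epsilon_0$ and
\begin{equation}\label{choice}
\sum_{i,l}\|\check\chi_l\|_{L^1(\R^d)}(2\epsilon_j)^{\theta_l}\leq1/j.
\end{equation}
We arrange that $\epsilon_j$ decreases strictly to zero. Choose trigonometric polynomials $p_i$ with $\|p_i\|_{L^\infty}\leq1$ and $\|p_i-\psi_i\|_{L^\infty}\leq\epsilon_j$.

Suppose $\epsilon_{j+1}<\epsilon\leq\epsilon_j$. Suppose also that $M$ is so large that $e^{-M}\leq2\epsilon_j$ and the frequencies of all $p_i$ lie in $(1-\alpha)M\Omega$. On $\alpha M\Omega$, the coefficients of $p_iy$ are those of
\[
p_i(\mu_0+\eta)=\psi_i\mu_0+\eta_i,\qquad\|\eta_i\|\leq2\epsilon_j.
\]
Let $\mu_{i,l}$ solve (\ref{SRs}) for these data, with the parameters above and noise level $2\epsilon_j$. If there is no solution of norm at most $2\cdot3^d$, set $\mu_{i,l}=0$. Define
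\[
\A_{M,\epsilon}(y)=\sum_{i,l}X_l*(\tilde\psi_i\mu_{i,l}).
\]
For all remaining pairs $(M,\epsilon)$, set $\A_{M,\epsilon}=0$. None of this depends on $E$, $x_0$ or $k$.

\smallskip
\noindent\emph{Proof of (a).} Let $Q$ be a compact neighborhood of $\supp k$ in the interior of $\Gamma(E,x_0)$. The set $S$ of unit vectors with $h_Q(e)\geq h_\Omega(e)$ is compact and contains no vector tangent to $E$ at $x_0$.

There are $r,\rho>0$ such that $E'=E\cap B(x_0,2r)\subset\T^d$ is $\rho$-porous in every direction of $S$. Otherwise, for every large integer $N$ there would be a segment with direction $e_N\in S$ and length $l_N\leq1$, all of whose points are within $l_N/N$ of $E\cap B(x_0,1/N)$. These segments shrink to $x_0$. Along a subsequence $e_N\to e\in S$, and rotating the segments to make them parallel to $e$ moves their points by $o(l_N)$. Then $e$ would be tangent, a contradiction.

Let $U$ be the open ball of radius $r$ about $x_0$. Take $j$ large, and put $\nu_{i,l}=\mu_{i,l}-\psi_i\mu_0$. Then $\|\nu_{i,l}\|\leq1+2\cdot3^d$ and
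\[
K_M*(\A_{M,\epsilon}(y)-\mu_0)=\sum_{i,l}K_M*X_l*(\tilde\psi_i\nu_{i,l}).
\]
The kernel $K_M*X_l$ is the periodization of a rescaled Schwartz function, so $|x|(K_M*X_l)(x)$ has $L^p$ norm $O(M^{-1+d(1-1/p)})$. Since $\tilde\psi_i$ is Lipschitz, we may replace each summand by $\tilde\psi_i\cdot(K_M*X_l*\nu_{i,l})$. For fixed $j$, the resulting error is $O(M^{-1})\|K_M\|_{L^p}$ by (\ref{asym}), uniformly in $\mu_0$ and $\eta$.

On $U$, only terms for which $\supp\tilde\psi_i$ meets $U$ and $Q_l$ meets $\supp k$ remain. For large $j$, such terms have $\supp(\psi_i\mu_0)\subset E'$ and $\alpha^{-2}Q_l\subset Q$. The second inclusion shows that $h_{D_l}(e)>h_{\alpha\Omega}(e)$ only if $e\in S$. Thus $E'$ is $(\alpha\Omega,D_l,1/j)$-admissible once $1/j\leq\rho$. Since $Q_l\subset\alpha D_l$, Theorem \ref{thm2} gives
\[
\|K_M*X_l*\nu_{i,l}\|_{L^p}\leq\|K_M\|_{L^p}\|X_l\|_{L^1}(2\epsilon_j)^{\theta_l}.
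\]
We may take $0\leq\tilde\psi_i\leq1$ in the construction. Then (\ref{choice}) gives $\limsup_M\mathcal E(M,\epsilon)\leq1/j$ for $\epsilon_{j+1}<\epsilon\leq\epsilon_j$ and all large $j$. This proves (a).

\smallskip
\noindent\emph{Proof of (b).} There are $\xi_0$ and a tangent vector $e$ with $k(\xi_0)\neq0$ and $\xi_0\cdot e>h_\Omega(e)$. Choose a real Schwartz function $f$ on $\R$ such that $\|f\|_{L^1}=1$, $\hat f=0$ on $[-h_\Omega(e),h_\Omega(e)]$, and $\hat f(\xi_0\cdot e)\neq0$. Let $\varphi\neq0$ be the Schwartz function on $\R^d$ with $\hat\varphi(\xi)=k(\xi)\hat f(\xi\cdot e)$.

Let the segments $I_j$ in the definition of tangency have midpoints $x_j$ and lengths $l_j$, and put $d_j=\max_{I_j}\dist(\cdot,E)$. Since $l_j\to0$ and $d_j=o(l_j)$, there are integers $M_j$ with $M_jl_j\to\infty$ and $M_jd_j\to0$. Let $\sigma_j$ be the image of $f(t)\,dt$ in $\T^d$ under $t\mapsto x_j+te/M_j$. Then
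\[
\hat\sigma_j(m)=e^{-2\pi im\cdot x_j}\hat f(m\cdot e/M_j),
\]
which vanishes on $M_j\Omega$. Moreover, $K_{M_j}*\sigma_j$ is the periodization of $M_j^d\varphi(M_j(x-x_j))$.

Define a real measure $\sigma_j'$ on $E$ by discarding the part of $f$ with $|t|>M_jl_j/2$, and then moving each point of $I_j$ to a nearest point of $E$ by a Borel map. We have $\|\sigma_j'\|\leq1$. For a fixed ball $B$ containing $\Omega\cup\supp k$, Bernstein's inequality gives
\[
\|\sigma_j-\sigma_j'\|_{M_jB}\leq\int_{|t|>M_jl_j/2}|f|\ dt+C_BM_jd_j\longrightarrow0.
\]
By (\ref{young}) and (\ref{asym}), for every neighborhood $U$ of $x_0$,
\[
\|\sigma_j'\|_{M_j\Omega}\to0
\qquad\text{and}\qquad
\frac{\|K_{M_j}*\sigma_j'\|_{L^p(U)}}{\|K_{M_j}\|_{L^p}}\to\frac{\|\varphi\|_{L^p(\R^d)}}{\|\check k\|_{L^p(\R^d)}}=:2c.
\]
Write $\sigma_j'=\mu_j^+-\mu_j^-$ with positive measures $\mu_j^\pm$ on $E$ of mass at most $1$. For large $j$, (\ref{norm}) provides $\eta_j$ with $\|\eta_j\|\leq\epsilon$ and $P_{M_j}\mu_j^+=P_{M_j}(\mu_j^-+\eta_j)$. Any method returns the same measure in both cases. By the triangle inequality, its normalized error is at least $c-o(1)$ in one of them. \qed

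\subsection{Proof of Corollary \ref{cor}}

(a) Use Theorem \ref{thm2} with $D=4\Omega$, $\alpha=1/2$ and $s=s_0$. By (\ref{norm}), its output gives data of the form (\ref{model}) with cutoff $2M$ and noise level $\epsilon^\theta$. This can be repeated as long as the noise level is at most $\epsilon_0$. After $j$ steps the level is $\epsilon^{\theta^j}=\epsilon^{(M/N)^\kappa}$, where $\kappa=\log_2(1/\theta)$.

(b) Put $A=\log(1/\epsilon)\in[1,M]$. Choose $J=2^j$ with $A+1\leq J\leq4A$, and an integer power $l$ of $1/3$ with $J/(150M)<l\leq J/(50M)$. The Cantor set contains $J$ points of $[0,l]$ that are separated by at least $2l3^{-j}$. These points carry a real measure $\sigma$, with $\|\sigma\|=1$, that annihilates all algebraic polynomials of degree at most $J-2$. Taylor's theorem at $l/2$ and Bernstein's inequality give
\[
\|\sigma\|_{M\Omega}\leq\frac{(\pi Ml)^{J-1}}{(J-1)!}\leq\Big(\frac{2\pi e}{50}\Big)^{J-1}\leq e^{-A}=\epsilon.
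\]
On the other hand, $3^j/l\leq150M(4A)^{\log_2(3/2)}\leq N$. So the points are separated by at least $2/N$, and $N\geq128$. The theorem of Cand\`es and Fernandez-Granda quoted in Section 1.2 gives $\|\sigma\|_{N\Omega}=\|\sigma\|=1$. As in the preceding proof, the positive and negative parts of $\sigma$ can produce the same data, and every method has error at least $1/2$ for one of them. \qed

\end{document}
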